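# A short proof of the Voronovskaja formula for combinations of iterated generalized Bernstein functions

Claude

*Autonomous unpublished manuscript*

Gawronski and Stadtmüller determined the limit of $n^r(B_n-I)^rf$ for generalized Bernstein operators $B_n$. This note gives a short, self-contained proof for $f\in C_{2r}$ of growth $O(|x|^k)$, $k>2r$. The generating distribution is assumed to have central moments of class $C_{2r-2}$ up to order $2r$, and a $k$-th absolute central moment of growth $O(|x|^k)$. The last condition is used in the original proof but is missing from the printed statement, and an example shows that it cannot simply be omitted. The proof replaces each iterate by a polynomial near one point and measures all errors in one weighted norm. On unbounded intervals it also covers the Kantorovich modification.

## 0. Introduction and summary

Let $J$ be $\mathbf R$, $[0,\infty)$ or $[0,1]$. For $x\in J$ let $\{p_{j1}(x)\}$ be a probability distribution on the integers of $J$, with mean $x$ and with $p_{j1}\in C(J)$. Denote its $n$-fold convolution by $\{p_{jn}(x)\}$, its central moments by $m_\nu(x)$, its absolute central moments by $|m|_\nu(x)$, and its variance by $\sigma^2(x)$. The generalized Bernstein functions and their iterated combinations are

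$$B_n(f;x):=\sum_j f\Big(\frac jn\Big)p_{jn}(x),\qquad D_{r,n}:=\sum_{i=1}^r\binom ri(-1)^{i-1}B_n^i=I-(I-B_n)^r. \tag{0.1}$$

The Bernstein, Szász and Baskakov operators are special cases. Put $Bf:=\frac12\sigma^2f''$. The main theorem of Gawronski and Stadtmüller [4, Theorem 1] asserts that

$$\lim_{n\to\infty}n^r\big(D_{r,n}(f;x)-f(x)\big)=(-1)^{r-1}B^r(f;x) \tag{0.2}$$

uniformly on compact subsets of $J$. Its printed hypotheses are that, for some $k\ge 2r+1$,

$$\text{the series defining } |m|_k \text{ converges uniformly on compact subsets of } J, \tag{M$_k$}$$

that $m_\nu\in C_{2r-2}(J)$ and $m_\nu(x)=O(|x|^\nu)$ for $2\le\nu\le 2r$, and that $f\in C_{2r}(J)$ with $f^{(2r)}(x)=O(|x|^{k-2r})$. Growth conditions refer to $|x|\to\infty$ and are void for $J=[0,1]$. The proof in [4] also applies the estimate [4, (2.3)] to functions of growth $|x|^k$, and this rests on

$$|m|_k(x)=O(|x|^k). \tag{G$_k$}$$

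We therefore count $(G_k)$ among the hypotheses. Section 3 shows that the statement is false without it.

For Bernstein polynomials, $D_{r,n}$ goes back to Micchelli [9], Mastroianni and Occorsio [8] and Felbecker [3]. In that case (0.2) is due to Voronovskaja [13] for $r=1$ and to Felbecker in general. Error bounds are given in [2], [5], and the connection with bootstrap bias correction is discussed in [6]. Recent expansions for a single operator generated by an exponential family appear in [12].

Two earlier methods are close to ours. The first ([1], [10]) expands $f$ at the point of evaluation and computes the moments of the iterates recursively. It uses the fact that the classical operators map polynomials to polynomials, which fails for (0.1) in general. The second is Felbecker's induction as adapted in [4], the only proof in the present generality known to me. It expands $(B_n-I)f$ in powers of $1/n$ and determines the smoothness of each coefficient. It then applies the lower-order cases of the theorem to these coefficients, estimating tails over a chain of growing intervals. The case $r=1$ is quoted there as known.

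This note treats three topics.

(i) *A proof of* (0.2) *under the hypotheses above, including* $(G_k)$ (Theorem 1). After every application of $n(B_n-I)$ we pass to a Taylor polynomial of degree two less. Thus only polynomials are ever expanded, and only the leading term of the expansion has to be identified. What is discarded stays small because $B_n$ is bounded for the weight $(1+\sqrt n\,|y-x|)^k$. This one bound replaces the chain of intervals, the tail estimates and the growth estimates for the iterates. The case $r=1$ needs no separate argument.

(ii) *The Kantorovich analogue for unbounded* $J$, under the same hypotheses (Theorem 1*). It is stated in [4] without proof.

(iii) *The role of* $(G_k)$ (Section 3). The printed hypotheses suffice if $r=1$ or $f(x)=O(|x|^{2r})$, but not in general.

The ingredients are classical. Expanding at the point of evaluation is Voronovskaja's idea, the factor $1+\sqrt n\,|y-x|$ is familiar from Popoviciu's estimate [11], and trading two derivatives for each factor $B_n-I$ underlies [3] and [4]. The simplification comes from combining the repeated truncation with the weighted bound.

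## 1. Auxiliary results

In Sections 1 and 2 we fix $r\in\mathbf N$ and a real number $k>2r$, and we assume $(M_k)$, $(G_k)$ and

$$m_\nu\in C_{2r-2}(J),\qquad 2\le\nu\le 2r. \tag{1.1}$$

For $y\in J$ let $\xi_1,\xi_2,\dots$ be independent variables with $P(\xi_i=j-y)=p_{j1}(y)$, and put $S_n:=\xi_1+\dots+\xi_n$. Then $E\xi_i=0$ and $B_n(g;y)=Eg(y+S_n/n)$. We write $\|\cdot\|_p$ for the $L^p$-norm of a random variable. By $(M_k)$ the function $|m|_k$ is continuous, so $(G_k)$ gives a constant $A$ with

$$\|\xi_1\|_k\le A(1+|y|),\qquad y\in J. \tag{1.2}$$

In particular $m_\nu(y)=O(|y|^\nu)$ for $\nu\le2r$.

Let $\mathcal F$ be the space of Borel functions $g$ on $J$ for which $g(y)/(1+|y|)^k$ is bounded, and put

$$\mathcal F_s:=\mathcal F\cap C_{2s}(J),\qquad T_n:=n(B_n-I).$$

The first lemma consists of standard facts on sums of independent variables; part (i) is a form of the Marcinkiewicz–Zygmund inequality [7]. We include the usual proofs.

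**Lemma 1.** (i) *If $p\ge2$ and $\|\xi_1\|_p<\infty$, then $\|S_n\|_p\le p\sqrt n\,\|\xi_1\|_p$.*

(ii) *For each polynomial $P$ of degree at most $2r$ we have $BP\in\mathcal F_{r-1}$ and*

$$T_nP=BP+\sum_l c_{ln}h_l,$$

*with finitely many fixed functions $h_l\in\mathcal F_{r-1}$ and constants $c_{ln}\to0$ as $n\to\infty$.*

*Proof.* (i) Put $\varphi(t):=t|t|^{p-2}$ and $S':=S_n-\xi_1$. Then $E\xi_1\varphi(S')=0$, and $\|S'\|_p\le\|S_n\|_p$ by Jensen's inequality. Symmetry in the $\xi_i$, the mean value theorem and Hölder's inequality give

$$\begin{aligned}\|S_n\|_p^p&=nE\,\xi_1\big(\varphi(S_n)-\varphi(S')\big)\le n(p-1)E\,\xi_1^2\big(|S_n|^{p-2}+|S'|^{p-2}\big)\\&\le 2n(p-1)\|\xi_1\|_p^2\,\|S_n\|_p^{p-2}.\end{aligned}$$

Since $2(p-1)\le p^2$, the assertion follows.

(ii) Expanding $P$ about $y$, we get

$$T_n(P;y)=\sum_{\nu=2}^{2r}\frac{P^{(\nu)}(y)}{\nu!}\,n^{1-\nu}ES_n^\nu .$$

The term $\nu=2$ is $B(P;y)$. For $\nu\ge3$ multiply out $S_n^\nu$ and group the products according to which factors have equal indices. A partition of the $\nu$ factors into blocks of sizes $\nu_1,\dots,\nu_b$ contributes

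$$n(n-1)\cdots(n-b+1)\,m_{\nu_1}(y)\cdots m_{\nu_b}(y)$$

to $ES_n^\nu$. This vanishes if some $\nu_i=1$. Otherwise $b\le\nu/2<\nu-1$, so that $n^{1-\nu}\,n(n-1)\cdots(n-b+1)\to0$. The functions $BP$ and $P^{(\nu)}m_{\nu_1}\cdots m_{\nu_b}$ belong to $C_{2r-2}(J)$ and are $O(|y|^{2r})$. ∎

Now fix a convergent sequence $x_n\to x$ in $J$, and define

$$w_n(y):=1+\sqrt n\,|y-x_n|,\qquad N_n(g):=\sup_{y\in J}\frac{|g(y)|}{w_n(y)^k}.$$

A Borel function $g$ belongs to $\mathcal F$ exactly when $N_n(g)<\infty$. Also $|g(x_n)|\le N_n(g)$. Constants below may depend on the sequence $(x_n)$, but not on $n$ or $y$.

**Lemma 2.** (i) *$B_n$ maps $\mathcal F$ into itself, and $N_n(T_ng)\le Cn\,N_n(g)$ for all $g\in\mathcal F$.*

(ii) *Let $h\in\mathcal F_s$, $0\le s\le r$, and let $P_n$ be the Taylor polynomial of $h$ of order $2s$ at $x_n$. Then $N_n(h-P_n)=o(n^{-s})$.*

*Proof.* (i) We have $1+|y|\le(1+|x_n|)w_n(y)$. Hence Minkowski's inequality, Lemma 1 (i) and (1.2) yield

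$$\|w_n(y+S_n/n)\|_k\le w_n(y)+n^{-1/2}\|S_n\|_k\le w_n(y)+kA(1+|y|)\le C_1w_n(y). \tag{1.3}$$

Thus $B_n(w_n^k)\le C_1^kw_n^k$. Since $B_n$ is positive, $N_n(B_ng)\le C_1^kN_n(g)$, and we may take $C=C_1^k+1$.

(ii) Let $\varepsilon>0$. By Taylor's theorem and the local uniform continuity of $h^{(2s)}$, there is a $\delta>0$, independent of $n$, such that $|h(y)-P_n(y)|\le\varepsilon|y-x_n|^{2s}$ for $|y-x_n|\le\delta$. For $|y-x_n|>\delta$, both $h(y)$ and $P_n(y)$ are bounded by a constant times $|y-x_n|^k$. So, for all $y\in J$,

$$|h(y)-P_n(y)|\le\varepsilon|y-x_n|^{2s}+C_\varepsilon|y-x_n|^k\le\big(\varepsilon n^{-s}+C_\varepsilon n^{-k/2}\big)w_n(y)^k. \tag{1.4}$$

As $k>2s$, this proves the assertion. ∎

## 2. Iterated generalized Bernstein functions

**Theorem 1.** *Let $r\in\mathbf N$ and $k>2r$, and suppose that $(M_k)$, $(G_k)$ and* (1.1) *hold. If $f\in C_{2r}(J)$ and $f(x)=O(|x|^k)$, then $D_{r,n}f$ is well defined and*

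$$\lim_{n\to\infty}n^r\big(D_{r,n}(f;x)-f(x)\big)=(-1)^{r-1}B^r(f;x)$$

*uniformly on compact subsets of $J$.*

The condition $f^{(2r)}(x)=O(|x|^{k-2r})$ of [4] implies $f(x)=O(|x|^k)$ by integration.

*Proof.* The iterates exist by Lemma 2 (i), and $n^r(D_{r,n}-I)=(-1)^{r-1}T_n^r$. By (1.1), $B$ maps $C_{2s}(J)$ into $C_{2s-2}(J)$ for $1\le s\le r$, so $B^rf$ is continuous. By compactness it therefore suffices to prove

$$T_n^r(f;x_n)\to B^r(f;x) \tag{2.1}$$

for every convergent sequence $x_n\to x$ in $J$. Fix such a sequence.

Let $0\le s\le r$, $g_n\in\mathcal F$ and $g\in C_{2s}(J)$. We write $g_n\to_s g$ if there are polynomials $P_n$ of degree at most $2s$ such that

- $N_n(g_n-P_n)=o(n^{-s})$, and
- $P_n$ converges coefficientwise to the Taylor polynomial $P$ of $g$ of order $2s$ at $x$.

This relation is preserved by finite linear combinations with convergent coefficients. By Lemma 2 (ii), the constant sequence $h$ satisfies $h\to_s h$ whenever $h\in\mathcal F_s$. We claim that

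$$g_n\to_s g\quad\text{implies}\quad T_ng_n\to_{s-1}Bg,\qquad 1\le s\le r. \tag{2.2}$$

Take $P_n$ and $P$ as in the definition, and apply Lemma 1 (ii) to the monomials. It shows that $T_nP_n$ is a linear combination of finitely many fixed functions from $\mathcal F_{r-1}\subset\mathcal F_{s-1}$, that the coefficients converge, and that the limiting combination is $BP$. Hence

$$T_nP_n\to_{s-1}BP.$$

On the left we may replace $T_nP_n$ by $T_ng_n$, because $N_n(T_ng_n-T_nP_n)=o(n^{1-s})$ by Lemma 2 (i). On the right we may replace $BP$ by $Bg$, because by Leibniz's rule the derivatives of $Bg-BP=\frac12\sigma^2(g-P)''$ of orders $0,\dots,2s-2$ vanish at $x$. This proves (2.2).

Starting from $f\to_r f$ and applying (2.2) $r$ times, we obtain $T_n^rf\to_0B^rf$. Thus there are constants $P_n\to B^r(f;x)$ with

$$|T_n^r(f;x_n)-P_n|\le N_n(T_n^rf-P_n)\to0 .$$

This is (2.1). ∎

The Kantorovich modification and its limit operator are

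$$B_n^*(f;x):=n\sum_jp_{jn}(x)\int_{j/n}^{(j+1)/n}f(t)\,dt,\qquad B^*f:=\tfrac12(f'+\sigma^2f'').$$

We take $J$ unbounded, so that all intervals of integration lie in $J$. Put $D^*_{r,n}:=I-(I-B_n^*)^r$.

**Theorem 1\*.** *Let $J=\mathbf R$ or $J=[0,\infty)$. Under the hypotheses of Theorem 1,*

$$\lim_{n\to\infty}n^r\big(D^*_{r,n}(f;x)-f(x)\big)=(-1)^{r-1}B^{*r}(f;x)$$

*uniformly on compact subsets of $J$.*

*Proof.* We have $B_n^*(g;y)=Eg(y+(S_n+U)/n)$, where $U$ is uniform on $[0,1]$ and independent of $S_n$. This adds at most $1\le w_n(y)$ to the bound (1.3), so Lemma 2 (i) holds for $B_n^*$.

For a polynomial $P$ of degree at most $2r$, averaging over $U$ first gives

$$n(B_n^*-I)P=T_nP+\sum_{\mu=1}^{2r}\frac{n^{1-\mu}}{(\mu+1)!}\Big(P^{(\mu)}+\frac1nT_nP^{(\mu)}\Big).$$

Hence Lemma 1 (ii) holds for $n(B_n^*-I)$, with $B^*P=BP+\frac12P'$ in place of $BP$. Finally, $B^*$ is also a second-order differential operator with coefficients in $C_{2r-2}(J)$. The proof of Theorem 1 therefore applies unchanged. ∎

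**Remark.** If $f$ is a probability density, then $D^*_{r,n}(f;x)$ is the expectation of the density estimator [4, (4.1)]. Under its hypotheses, Theorem 1* thus gives the bias term in [4, Theorem 4].

## 3. The growth condition

Nothing in this section is needed for Theorem 1. We first show that $(G_k)$ can be relaxed when $f$ grows more slowly.

**Theorem 2.** *Let $r\in\mathbf N$ and $k>2r$. Suppose that $(M_k)$ and* (1.1) *hold and that $f\in C_{2r}(J)$. Then* (0.2) *holds uniformly on compact subsets of $J$ in each of the following cases:*

(i) *$|m|_q(x)=O(|x|^q)$ and $f(x)=O(|x|^q)$ for some $q\in[2r,k]$;*

(ii) *$r=1$ and $f(x)=O(|x|^k)$.*

For $q=2r$, the moment condition in (i) is one of the printed hypotheses of [4].

*Proof.* By $(M_k)$, the bound (1.2), and hence (1.3), still holds for $y$ in any fixed compact subset of $J$.

(i) Define $\mathcal F$ with the exponent $q$, and define $N_n$ with the weight

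$$W_n:=\min\{w_n^k,\ n^{(k-q)/2}w_n^q\}$$

in place of $w_n^k$. Then $W_n(x_n)=1$, and Lemma 1 is unaffected.

If $w_n(y)\le\sqrt n$, then $W_n(y)=w_n(y)^k$ and $|y-x_n|\le1$, so (1.3) applies. Otherwise $W_n(y)=n^{(k-q)/2}w_n(y)^q$, and (1.3) applies with $q$ in place of $k$. In both cases $B_n(W_n;y)\le CW_n(y)$, which gives Lemma 2 (i).

In (1.4) we may now replace $|y-x_n|^k$ by $\min\{|y-x_n|^k,|y-x_n|^q\}$, which is at most $n^{-k/2}W_n(y)$. Since also $w_n^{2s}\le W_n$, Lemma 2 (ii) follows. The proof of Theorem 1 now applies unchanged.

(ii) Let $P_n$ be the Taylor polynomial of $f$ of order $2$ at $x_n$. Then $T_n(P_n;x_n)=B(f;x_n)$. By (1.3) at $y=x_n$ and Lemma 2 (ii), whose proof uses no moments,

$$|T_n(f-P_n;x_n)|\le Cn\,N_n(f-P_n)\to0.$$

This gives (2.1). ∎

**Example.** *For $J=\mathbf R$, $r=2$, $k=5$ and $f(x)=|x|^5$, there are distributions satisfying all printed hypotheses of* [4, Theorem 1] *such that $D_{2,n}f$ is finite everywhere, but $D_{2,n}(f;0)\to-\infty$.*

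*Proof.* Let $Y(x)$ be the difference of two independent Poisson variables with means $1+x+x^2$ and $1+x^2$. It has mean $x$ and takes every integer value with positive probability. Its cumulants are polynomials in $x$ of degree at most $2$, so its $\nu$-th central moment is a polynomial of degree at most $\nu$.

For $i\ge2$ put $y_i:=i+1/i$ and $I_i:=(y_i-i^{-2},\,y_i+i^{-2})$. These intervals are disjoint. Choose $\varphi_i\in C_\infty(\mathbf R)$ supported in $I_i$, with $0\le\varphi_i\le1=\varphi_i(y_i)$. Let $a_i$ be positive integers, to be fixed below.

Let $Z(x)$ be independent of $Y(x)$. For $x\in I_i$ it takes each of the values $\pm a_i$ with probability $\frac12\varphi_i(x)a_i^{-4}$, and is $0$ otherwise. Outside these intervals put $Z(x)=0$. The odd moments of $Z(x)$ vanish, its second and fourth moments are smooth and at most $1$, and $E|Z(y_i)|^5=a_i$.

Take $\{p_{j1}(x)\}$ to be the distribution of $Y(x)+Z(x)$. The $p_{j1}$ are continuous and positive, so the span is $1$, as [4] requires. All absolute moments are locally bounded, which implies $(M_5)$. For $2\le\nu\le5$, the moment $m_\nu$ is smooth and $O(|x|^\nu)$. Also $f\in C_4(\mathbf R)$ and $f^{(4)}(x)=120|x|$. So the printed hypotheses hold, and even the signed fifth moment has the expected growth.

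Wherever $Z(y)=0$ almost surely, Jensen's inequality gives

$$B_n(f;y)\le E|Y(y)|^5\le C(1+|y|)^5.$$

The fraction $y_i$ has reduced denominator $i$, so $|j/n-y_i|\ge1/(ni)>i^{-2}$ for $i>n$. For fixed $n$, therefore, only finitely many nodes $j/n$ lie in $\bigcup I_i$. Consequently $B_n^2f$ is finite everywhere.

For $n\ge2$, condition on the first of the $n$ copies of $Z(y_n)$. Jensen's inequality and the symmetry of $Z$ give

$$B_n(f;y_n)\ge E|y_n+Z(y_n)/n|^5\ge n^{-5}a_n .$$

The number $p_{n^2+1,n}(0)$ is positive and does not depend on the $a_i$, so we may choose $a_n\ge n^6/p_{n^2+1,n}(0)$. Since $y_n=(n^2+1)/n$, it follows that

$$B_n^2(f;0)\ge p_{n^2+1,n}(0)\,B_n(f;y_n)\ge n.$$

Therefore $D_{2,n}(f;0)=2B_n(f;0)-B_n^2(f;0)\le2C-n$. ∎
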